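# How margin maximization bends pooling filters into catenaries on a scale-detection task

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep convolutional networks can learn to pool. On a model task, where two active pixels are classified by their distance, this has been explained by assuming that training makes the filters homogeneous. Yet the filters reported in support of this picture sag: their central entry is smaller than the outer ones. We ask which filters maximize the margin on this task, among stride-one ReLU networks of depth $K$ with fixed odd filter size, arbitrary widths and unpenalized biases. Images are large and periodic, and the decision distance $d$ is at most a fixed fraction of the network's reach. *(i)* In any dimension, the optimal filters have rank one across channels and spatial profile $\sum_l\cosh(\theta t_l)$, with $\theta$ determined by $d/K$. This holds up to alternating signs and a squared error $O(\log K)$ summed over all layers. *(ii)* In one dimension, for even $d\gg\sqrt K$ and a gap $\gg K/d$ between the classes, we find the maximal margin up to a factor $1+o(1)$. Homogeneous filters attain it if and only if $K\gg d^{4/3}$. *(iii)* If moreover $d$ is proportional to $K$, the summed error tends to zero and the signs do not alternate. With no fitted parameter, our formula gives an outer-to-central ratio of $1.13$ to $1.17$ for the published experiment, whose pooling layers have median ratio $1.19$.

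## 1 Introduction

Image classes are unchanged by small deformations, and successful networks become insensitive to such deformations during training (Petrini et al., 2021). One way to achieve this is spatial pooling, which a convolutional layer can perform even when the architecture does not prescribe it (Ruderman et al., 2018).

Tomasini et al. (2022) isolated this mechanism with a *scale-detection task*. An image contains two active pixels, and its label says whether they are close. Their theory starts from the assumption that the first layers of a trained network act as a single channel with a homogeneous filter. Each pixel then diffuses, so that the effective receptive field of layer $k$ has size $\sqrt k$. They support the assumption with networks trained under weight decay, with the aim of reaching the solution of minimal norm.

The stride-one filters they report are close to homogeneous, but they deviate in the same direction at every pooling layer: the central weight is the smallest. Is this a residue of training, or does the solution of minimal norm really look like this? We solve the minimal-norm problem at large depth and find that its filters do sag, with the shape of a hanging chain.

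### 1.1 Our contributions

All results concern the setting of Section 3.

- In any dimension and for any gap between the classes, we determine the maximal margin up to a polynomial factor in the depth. We identify the optimal filters up to alternating signs and a total squared error $O(\log K)$ (Theorem 1). Their profile is a *sum* of catenaries, one per axis.
- In one dimension, for even $d\gg\sqrt K$ and a gap $\gg K/d$, we obtain the margin with its exact constant. If $d$ is also proportional to $K$, every layer of an optimal network converges to a rank-one catenary without alternating signs (Theorem 2).
- In the same one-dimensional setting, we compute the margin lost by homogeneous filters. The loss vanishes exactly when $K\gg d^{4/3}$ (Corollary 3).

### 1.2 Related work

For homogeneous networks, weak weight decay selects solutions of maximal margin (Wei et al., 2019). The resulting bias is well studied for linear convolutional networks (Gunasekar et al., 2018). In particular, Jagadeesan et al. (2022) show that one channel suffices in two-layer linear networks with single-channel inputs. With ReLUs, there are convex reformulations for shallow CNNs (Ergen & Pilanci, 2021) and exact solutions for two-layer univariate classifiers (Drabik et al., 2026).

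At large depth, small norm is known to favor low rank (Timor et al., 2023). Closest to our work, Wen & Jacot (2024) study deep ReLU CNNs with full-size filters and a fixed target. When their bounds on the norm match, they show that most layers concentrate on a few frequencies. Here the filters are small and the range of the target may grow with the depth. We obtain matching bounds and the values of the optimal weights.

Luo et al. (2016) describe receptive fields by random walks, and Razin et al. (2022) relate implicit regularization to a preference for short-range dependencies. For graph networks with smooth activations, Di Giovanni et al. (2024) bound mixed derivatives by sums over walks. They deduce lower bounds on the weights needed to couple distant nodes. We use a finite-difference form of this idea. In our problem the law of the walk is itself optimized, and the bound is attained.

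Our tools include path expansions (Neyshabur et al., 2015), exponential tilting (Bahadur & Ranga Rao, 1960) and exponentially weighted norms (Combes & Thomas, 1973). Proposition B.2 compares moments with Gaussian ones, in the spirit of Nayar & Oleszkiewicz (2012). Equation (8) is a lattice analogue of Tweedie's formula (Efron, 2011).

## 2 Empirical observation: trained filters sag

Table 1 of Tomasini et al. (2022) lists the channel-averaged filters of a network with 12 layers, 1000 channels, filter size 3 and stride 1. The first nine layers are positive and perform the pooling. Dividing the mean of the two outer entries by the central one gives the following ratios.

| Layer | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|
| Outer / central | 1.12 | 1.11 | 1.13 | 1.17 | 1.19 | 1.23 | 1.27 | 1.48 | 1.19 |

A homogeneous filter would give 1. All nine ratios exceed it by more than the rounding of the published entries allows.

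## 3 Scale detection as a margin problem

**Definition of the task.** Images live on the torus $\mathbb Z_L^n$. The inputs are all images $x=\delta_i+\delta_j$ with $i\ne j$ that receive one of the labels

$$y=+1\ \text{ if } |i-j|\le d,\qquad y=-1\ \text{ if } |i-j|>d+g.$$

Here $|\cdot|$ is the Euclidean norm, and the distance $d\ge1$ and the gap $g\ge0$ are integers. Changing the amplitude of the active pixels only rescales the margin.

**Setup.** Let $F=2r+1\ge3$ be the filter size and $B=\{-r,\dots,r\}^n$. With $\phi$ the ReLU, a network of depth $K$ computes

$$f_0=x,\qquad f_k(a)=\phi\Big(b_k+\sum_{t\in B}W_k(t)f_{k-1}(a-t)\Big),\qquad f(x)=b+\sum_a u\cdot f_K(a).$$

Each $W_k(t)$ is an $H_k\times H_{k-1}$ matrix. We have $H_0=1$, and the other widths are arbitrary. We write $\|\cdot\|$ for the Frobenius norm, so that $\|W_k\|^2=\sum_t\|W_k(t)\|^2$.

A network is *normalized* if $\|W_k\|=1$ for all $k$ and $|u|=1$. Biases are unconstrained. Its margin is $\gamma=\min_x yf(x)$, and $\gamma^*$ denotes the supremum of $\gamma$ over normalized networks of all widths. A position-dependent linear readout leads to the same optimal filters, since averaging it over translations neither lowers the margin nor raises the norm.

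This problem is equivalent to minimizing $|u|^2+\sum_k\|W_k\|^2$ subject to $yf(x)\ge1$. Indeed, by rescaling the layers and applying the AM–GM inequality, the infimum of that norm is $(K+1)(\gamma^*)^{-2/(K+1)}$.

**Assumptions.** A neuron can see two pixels along an axis only if they are at most $2rK$ apart. We fix $v_0<r$ and assume

$$v:=\frac d{2K}\le v_0,\qquad L\ge4(rK+g+1).$$

Positive constants $c,C$ depend only on $n,F,v_0$ and may change between lines. We write $a\sim b$ for $a/b\to1$.

## 4 Theoretical analysis of the optimal filters

### 4.1 The catenary filter

For $\theta\ge0$ and $t\in B$, define

$$\psi_\theta(t)=\frac1n\sum_{l=1}^n\cosh(\theta t_l),\qquad Z(\theta)=\|\psi_\theta\|,\qquad w_\theta=\frac{\psi_\theta}{Z(\theta)}.$$

The filter $w_0$ is homogeneous. The function $Z^2$ is an even, positive combination of exponentials, the largest being $e^{2r\theta}$. Hence $\log Z$ is strictly convex, and its derivative increases from $0$ to $r$. We fix $\theta$ and $\Gamma$ by

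$$\frac{Z'(\theta)}{Z(\theta)}=\frac d{2K},\qquad \Gamma=Z(\theta)^Ke^{-\theta d/2}. \tag{1}$$

Then $cv\le\theta\le Cv$.

The intuition is as follows. The signals of the two pixels must meet at some neuron, so each must travel at speed $v$. The unit filter that best transmits a signal moving to the right is proportional to an exponential $e^{\theta t}$. By weight sharing, the same filter must also transmit the other signal to the left. The best compromise is $\cosh(\theta t)$.

We measure the distance of a normalized network from this picture by

$$\mathcal E=\sum_{k=1}^K\min_R\|W_k-w_\theta R\|^2,\qquad \mathcal E'=\sum_{k=1}^K\min_{R,\chi}\|W_k-\chi w_\theta R\|^2.$$

Here $R$ ranges over real rank-one matrices of unit norm, independent of $t$. The function $\chi$ ranges over the sign patterns $\chi(t)=\prod_l\chi_l^{t_l}$ with $\chi_l=\pm1$. Note that the errors are summed over layers, not averaged.

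### 4.2 Any dimension, any gap

**Theorem 1.** *Under the assumptions of Section 3, the following hold for $K\ge C$.*

*(a) Every normalized network satisfies $\gamma\le(FK)^n\,\Gamma\,e^{-c\mathcal E'}$.*

*(b) Some normalized network has $\gamma\ge K^{-C}\Gamma$. It has no hidden biases, and its first $K-5$ layers have one channel and the filter $w_\theta$.*

*Consequently, for $s\ge0$, every normalized network with $\gamma\ge e^{-s}\gamma^*$ has $\mathcal E'\le C(s+\log K)$.*

Exact optimality is therefore not needed. Suppose that a network with $yf\ge1$ has squared norm within a factor $1+\varepsilon$ of the infimum. After normalization, its mean error per layer satisfies $\mathcal E'/K\le C(\varepsilon+K^{-1}\log K)$.

For $3\times3$ filters, writing $\zeta=\cosh\theta$, the optimal profile is proportional to

$$\begin{pmatrix}2\zeta&1+\zeta&2\zeta\\1+\zeta&2&1+\zeta\\2\zeta&1+\zeta&2\zeta\end{pmatrix}.$$

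This is not a product of one-dimensional filters. It is a sum because the lattice axes are the hardest directions in which to transmit a signal.

The proof is in Appendix B. Part (b) uses the fact that repeated stride-one pooling leaves position locally readable: five more layers, of polynomial norm, can test the exact displacement of the two pixels.

### 4.3 One dimension: sharp results

Let $n=1$, and let $\sigma^2$ be the variance of the probability distribution $w_\theta(t)e^{\theta t}/Z(\theta)$ on $B$.

**Theorem 2.** *Under the assumptions of Section 3, let $n=1$ and $K\to\infty$, with $d$ even, $d^2/K\to\infty$ and $gd/K\to\infty$.*

*(a) The maximal margin satisfies*

$$\gamma^*\sim\frac{\coth(\theta/2)}{2\sqrt{2\pi\sigma^2K}}\;Z(\theta)^Ke^{-\theta d/2}.$$

*It is asymptotically attained by a one-channel network with the filter $w_\theta$ at every layer.*

*(b) Any sequence of normalized networks with $\gamma\sim\gamma^*$ satisfies $\sum_{k,t}\big(\|W_k(t)\|-w_\theta(t)\big)^2\to0$.*

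*(c) If in addition $d/K$ is bounded away from zero, any such sequence satisfies $\mathcal E\to0$.*

In the network of part (a), each pixel diffuses over a width of order $\sqrt K$, as in the theory of Tomasini et al. (2022). However, this width is much smaller than $d$. The two signals are compared far in their tails, and the tails are sensitive to the shape of the filter.

Let $\gamma^{\rm hom}$ be the supremum of the margin over normalized networks with homogeneous filters, meaning that no $W_k(t)$ depends on $t$. Let $U$ be uniform on $\{-r,\dots,r\}$.

**Corollary 3.** *Under the hypotheses of Theorem 2(a), if $d^4/K^3\to\tau\in[0,\infty]$, then*

$$\frac{\gamma^{\rm hom}}{\gamma^*}\to e^{-\kappa\tau},\qquad\kappa=\frac{\operatorname{Var}(U^2)}{128\,(\mathbb EU^2)^4}.$$

*Thus homogeneous filters are asymptotically optimal if and only if $K/d^{4/3}\to\infty$.*

For $F=3$, $\kappa=9/1024$. The proofs are in Appendix C.

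### 4.4 Comparing predictions with experiments

For $n=1$ and $F=3$, equation (1) reads $v=\sinh2\theta/(2+\cosh2\theta)$. The outer-to-central ratio is therefore

$$\cosh\theta=\sqrt{\frac{1+v^2+\sqrt{1+3v^2}}{2(1-v^2)}}.$$

The experiment of Section 2 has $K=12$, characteristic scale $11$ and gap $4$. Its largest positive distance is $8$ or $9$, depending on whether the endpoints of the gap are kept. The formula gives $1.13$ or $1.17$, respectively. The first five layers have ratios between $1.11$ and $1.19$, and the median over all nine is $1.19$.

This comparison is only indicative. The experiment uses modest depth, 48 training points, and images ($L=32$) smaller than we assume. Our limit theorems also do not describe the growth of the ratio toward layer 8.

## 5 Conclusion

On the scale-detection task, margin maximization at large depth accounts for the effectively single-channel layers assumed in earlier theory. It also corrects their shape. The optimal filters are catenaries, and their sag records the ratio between the range of the task and the depth of the network.

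Our results describe global optima and near-optima, and do not show that gradient descent finds them. In dimension two and higher, the exact constant in the margin and the exclusion of alternating signs remain open. It would also be interesting to know whether the sag of low-frequency filters reveals the range of the dependencies learned from natural images.

## References

- R. R. Bahadur and R. Ranga Rao. On deviations of the sample mean. *Ann. Math. Statist.*, 1960.
- J.-M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Commun. Math. Phys.*, 1973.
- F. Di Giovanni et al. How does over-squashing affect the power of GNNs? *TMLR*, 2024.
- K. Drabik et al. Minimal-norm univariate two-layer ReLU classification: exact solutions and global optimality with skip connections. arXiv:2609.28438, 2026.
- B. Efron. Tweedie's formula and selection bias. *JASA*, 2011.
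- T. Ergen and M. Pilanci. Implicit convex regularizers of CNN architectures. *ICLR*, 2021.
- S. Gunasekar, J. Lee, D. Soudry and N. Srebro. Implicit bias of gradient descent on linear convolutional networks. *NeurIPS*, 2018.
- M. Jagadeesan, I. Razenshteyn and S. Gunasekar. Inductive bias of multi-channel linear convolutional networks with bounded weight norm. *COLT*, 2022.
- W. Luo, Y. Li, R. Urtasun and R. Zemel. Understanding the effective receptive field in deep convolutional neural networks. *NeurIPS*, 2016.
- P. Nayar and K. Oleszkiewicz. Khinchine type inequalities with optimal constants via ultra log-concavity. *Positivity*, 2012.
- B. Neyshabur, R. Tomioka and N. Srebro. Norm-based capacity control in neural networks. *COLT*, 2015.
- L. Petrini, A. Favero, M. Geiger and M. Wyart. Relative stability toward diffeomorphisms indicates performance in deep nets. *NeurIPS*, 2021.
- N. Razin, A. Maman and N. Cohen. Implicit regularization in hierarchical tensor factorization and deep convolutional neural networks. *ICML*, 2022.
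- A. Ruderman, N. Rabinowitz, A. Morcos and D. Zoran. Pooling is neither necessary nor sufficient for appropriate deformation stability in CNNs. arXiv:1804.04438, 2018.
- N. Timor, G. Vardi and O. Shamir. Implicit regularization towards rank minimization in ReLU networks. *ALT*, 2023.
- U. M. Tomasini, L. Petrini, F. Cagnetta and M. Wyart. How deep convolutional neural networks lose spatial information with training. arXiv:2210.01506, 2022.
- C. Wei, J. Lee, Q. Liu and T. Ma. Regularization matters: generalization and optimization of neural nets v.s. their induced kernel. *NeurIPS*, 2019.
- Y. Wen and A. Jacot. Which frequencies do CNNs need? Emergent bottleneck structure in feature learning. *ICML*, 2024.

# Appendix

## A Preliminaries

Write $w=w_\theta$ and $Z=Z(\theta)$. Since $\theta\le C$, we have $w\ge c$ and $1\le Z\le C$. For a scalar or matrix filter $m$, put $\hat m(\eta)=\sum_tm(t)e^{\eta\cdot t}$. Any scalar filter of unit norm satisfies

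$$\frac1{2n}\sum_{l,\pm}\hat m(\pm\theta e_l)=\langle m,\psi_\theta\rangle=Z\Big(1-\tfrac12\|m-w\|^2\Big). \tag{2}$$

By symmetry, $\hat w(\rho e_1)=\langle w,\psi_\rho\rangle$. So the convex function $\rho\mapsto\log\hat w(\rho e_1)$ has value $\log Z$ and slope $Z'/Z=v$ at $\rho=\theta$.

**Increments.** Fix an image $x$ and a pixel $i$, and let $\Delta_k=f_k(x+\delta_i)-f_k(x)$. The ReLU is nondecreasing and 1-Lipschitz, so

$$\Delta_k(a)=S_k(a)\sum_tW_k(t)\Delta_{k-1}(a-t), \tag{3}$$

where $S_k(a)$ is diagonal with entries in $[0,1]$.

Call the product of the weights along a path its *weight*. By (3), the increment of an activation or preactivation is a sum over the paths from pixel $i$ to that neuron. Each path contributes its weight times a number in $[0,1]$. Since $L>4rK$, we may do these computations on $\mathbb Z^n$.

**Interactions.** Take one pixel at the origin and the other at $j=de_l$. Define

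$$I_k=f_k(\delta_0+\delta_j)-f_k(\delta_0)-f_k(\delta_j)+f_k(0),\qquad I=\sum_au\cdot I_K(a).$$

Then $I_k$ is a difference of two increments for pixel $0$, and also of two increments for pixel $j$.

For $j'=\lfloor L/2\rfloor e_l$, no neuron sees both $0$ and $j'$, so the corresponding interaction vanishes. Also $f(\delta_j)=f(\delta_{j'})$ by translation invariance. Therefore

$$I=f(\delta_0+\delta_j)-f(\delta_0+\delta_{j'})\ge2\gamma. \tag{4}$$

**Local limit theorem.** Let $S$ be a sum of $N$ independent steps in $B$, each giving mass at least a fixed $\epsilon>0$ to every point. Let $\varphi$ be the Gaussian density with the mean and covariance of $S$. Uniformly in the step distributions and in $a$,

$$\mathbb P(S=a)=\varphi(a)+o(N^{-n/2}),\qquad \int_{[-\pi,\pi]^n}|\mathbb Ee^{\mathrm i\omega\cdot S}|\frac{d\omega}{(2\pi)^n}\sim\max\varphi. \tag{5}$$

This classical statement follows by Fourier inversion. Each characteristic function has modulus at most $e^{-c_\epsilon|\omega|^2}$, and its logarithm agrees with its quadratic expansion up to $O(|\omega|^3)$ near zero. One then rescales $\omega$ by $\sqrt N$ and applies dominated convergence.

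Now fix $v'<r$ and let $|a|_\infty\le v'N$. Since $\hat w(\eta)\ge ce^{r|\eta|_1}$, the function $\hat w(\eta)^Ne^{-\eta\cdot a}$ has a uniformly bounded minimizer $\eta_a$. The distribution proportional to $w(t)e^{\eta_a\cdot t}$ has mean $a/N$. Calling its covariance $\Sigma_a$, (5) gives, uniformly in $a$,

$$w^{*N}(a)\sim\frac{\hat w(\eta_a)^Ne^{-\eta_a\cdot a}}{\sqrt{\det(2\pi N\Sigma_a)}}. \tag{6}$$

## B Any dimension: proofs

### B.1 Upper bound

For a layer $W$, define

$$\lambda_W(\eta)=\max_{\omega\in\mathbb R^n}\|\hat W(\eta+\mathrm i\omega)\|_{\rm op},\qquad\bar\lambda_W=\frac1{2n}\sum_{l,\pm}\lambda_W(\pm\theta e_l).$$

**Proposition B.1.** *If $\|W\|=1$, then $\bar\lambda_W\le Z-c\min_{R,\chi}\|W-\chi wR\|^2$.*

**Proof.** Let $m(t)=\|W(t)\|$. Then $\lambda_W(\eta)\le\hat m(\eta)$, and (2) gives

$$\varepsilon^2:=Z-\bar\lambda_W=\frac Z2\|m-w\|^2+\frac1{2n}\sum_{l,\pm}(\hat m-\lambda_W)(\pm\theta e_l).$$

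All terms on the right are nonnegative. We must show that $W$ is within $O(\varepsilon)$ of some $\chi wR$, and we may assume $\varepsilon$ small.

By the singular value decomposition, there are $\omega$ and a complex rank-one matrix $R_0$ of unit norm such that

$$\lambda_W(\theta e_1)=\sum_te^{\theta t_1}\operatorname{Re}\langle W(t),e^{-\mathrm i\omega\cdot t}R_0\rangle.$$

Each real part is at most $m(t)$, and $(\hat m-\lambda_W)(\theta e_1)=O(\varepsilon^2)$. So each real part equals $m(t)-O(\varepsilon^2)$. Expanding the square gives $\|W(t)-m(t)e^{-\mathrm i\omega\cdot t}R_0\|=O(\varepsilon)$. Since $\|m-w\|=O(\varepsilon)$,

$$W(t)=w(t)e^{-\mathrm i\omega\cdot t}R_0+O(\varepsilon).$$

At $t=0$, this says that the real matrix $W(0)/w(0)$ is within $O(\varepsilon)$ of $R_0$. A real matrix has a real best rank-one approximation, so we may replace $R_0$ by a real rank-one $R$ of unit norm. Taking imaginary parts at $t=e_l$ then gives $\sin\omega_l=O(\varepsilon)$. Hence $e^{-\mathrm i\omega\cdot t}=\chi(t)+O(\varepsilon)$ for a sign pattern $\chi$. ∎

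**Proof of Theorem 1(a).** Let $\Lambda(\eta)=\prod_k\lambda_{W_k}(\eta)$. By (3) and Plancherel's identity, layer $k$ multiplies the $\ell^2$ norm of $a\mapsto e^{\eta\cdot(a-i)}\Delta(a)$ by at most $\lambda_{W_k}(\eta)$. Hence $|\Delta_K(a)|\le e^{-\eta\cdot(a-i)}\Lambda(\eta)$.

Apply this to pixel $0$ with $\eta=\theta e_l$, and to pixel $de_l$ with $\eta=-\theta e_l$:

$$|I_K(a)|\le2\min\big\{e^{-\theta a_l}\Lambda(\theta e_l),\,e^{\theta(a_l-d)}\Lambda(-\theta e_l)\big\}\le2e^{-\theta d/2}\sqrt{\Lambda(\theta e_l)\Lambda(-\theta e_l)}.$$

At most $(FK)^n$ sites contribute to $I$. Use (4), take the geometric mean of the resulting bounds over $l$, and apply AM–GM within each layer. This gives

$$\gamma\le(FK)^ne^{-\theta d/2}\prod_k\bar\lambda_{W_k}.$$

Proposition B.1 concludes the proof. ∎

### B.2 Lower bound

We first show that the axes are the hardest directions for $w$.

**Proposition B.2.** *For all $\eta\in\mathbb R^n$, $\hat w(\eta)\ge\hat w(|\eta|e_1)$.*

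**Proof.** Let $X$ have distribution proportional to $\cosh(\theta t)$ on $\{-r,\dots,r\}$. To sample from the distribution proportional to $w$, pick one coordinate uniformly and draw it as $X$. Draw the others independently as $U$.

Set $\alpha_m=\mathbb EX^{2m}/(2m-1)!!$ and $\beta_m=\mathbb EU^{2m}/(2m-1)!!$, with $\alpha_0=\beta_0=1$. Expand both sides of the claim in the nonnegative monomials $\prod_l(\eta_l^2/2)^{m_l}/m_l!$. It suffices to prove, whenever $M=\sum_lm_l\ge1$, that

$$\sum_l\alpha_{m_l}\prod_{l'\ne l}\beta_{m_{l'}}\ge\alpha_M+(n-1)\beta_M. \tag{7}$$

Since $\cosh(\theta t)$ increases with $|t|$, we have $\alpha_m\ge\beta_m$. The trapezoidal rule overestimates the integral of the convex function $t^{2j}$, so

$$\sum_{t=-r}^rt^{2j}\ge\frac{2r^{2j+1}}{2j+1}+r^{2j}\ge\frac{Fr^{2j}}{2j+1}.$$

Thus $\beta_j\ge r^{2j}/(2j+1)!!$. For $m\ge1$ we also have $(2m+2j-1)!!\ge(2m-1)!!\,(2j+1)!!$. As $|X|,|U|\le r$, it follows that

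$$\alpha_{m+j}\le\alpha_m\beta_j,\qquad\beta_{m+j}\le\beta_m\beta_j\qquad(m\ge1,\ j\ge0).$$

Choose $l$ with $m_l\ge1$. Its term in (7) is at least $\alpha_M$. Each other term is at least $\prod_{l'}\beta_{m_{l'}}\ge\beta_M$. ∎

**Proof of Theorem 1(b).** Let $N=K-1$ and $p=w^{*N}$.

*Size of the signal.* Let $|a|\le d/2+\sqrt n$. Combine (6), Proposition B.2 and the tangent line of $\log\hat w(\rho e_1)$ at $\rho=\theta$:

$$p(a)\ge cK^{-n/2}Z^Ne^{-\theta vN}e^{|\eta_a|(vN-|a|)}\ge cK^{-n/2}\Gamma.$$

The last step uses $|\eta_a|\le C$ and $vN-|a|\ge-C$.

*Reading positions.* Let $Q$ be a polynomial of degree at most 4. The transform of the pointwise product $Qp$ is $Q(\partial_\eta)\hat w^N$. By the product rule, this is $\hat w^{N-4}$ times a linear combination of products of four derivatives of $\hat w$, with order zero allowed. Hence

$$Qp=G_Q*w^{*(N-4)}, \tag{8}$$

where $G_Q$ is supported in $\{-4r,\dots,4r\}^n$. Its entries are at most $CK^4$ times the largest coefficient of $Q$ in absolute value.

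The first $K-5$ layers compute the nonnegative signal $w^{*(N-4)}*x$. The next three copy its shifts by $\{-3r,\dots,3r\}^n$ into separate channels. By (8), layer $K-1$ can then compute $\phi((Qp)*x)$ for any list of such polynomials.

For distinct lattice points $z_1,z_2$, let

$$Q_{z_1z_2}(z)=(1-|z-z_1|^2)\,|z-z_2|^2,\qquad Y_{z_1z_2}=\phi\big((Q_{z_1z_2}p)*x\big).$$

This polynomial is at least 1 at $z_1$, vanishes at $z_2$, and is nonpositive at all other lattice points. So $\min(Y_{z_1z_2},Y_{z_2z_1})(a)$ vanishes unless the active pixels are exactly $a-z_1$ and $a-z_2$. In that case it is at least $\min(p(z_1),p(z_2))$.

*The classifier.* For each nonzero lattice vector of length at most $d$, choose one decomposition $z_1-z_2$ with $|z_1|,|z_2|\le d/2+\sqrt n$. Layer $K$ and the readout sum the corresponding minima, using $\min(Y,Y')=\phi(Y)-\phi(Y-Y')$ for $Y,Y'\ge0$.

The sum is zero on negative inputs and at least $cK^{-n/2}\Gamma$ on positive ones. Set the output bias to minus half of this lower bound. The last five layers and the readout have norms at most $K^C$, so normalizing them costs only a polynomial factor in the margin. ∎

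## C One dimension: proofs

Set

$$P=\frac\Gamma{\sqrt{2\pi\sigma^2K}},\qquad T=P\coth(\theta/2)=P\sum_{m\in\mathbb Z}e^{-\theta|m|}.$$

The hypotheses imply $1/\theta=o(\sqrt K)$, $\sqrt K=o(d)$ and $\theta g\to\infty$.

### C.1 The sharp margin

For a normalized network, let $m_k(t)=\|W_k(t)\|$ and $E=\sum_k\|m_k-w\|^2$.

**Proposition C.1.** *Uniformly over normalized networks, $|I|\le(e^{-E/2}+o(1))T$.*

**Proof.** Let $p_k=m_1*\dots*m_k$. For each neuron at site $a$ of layer $k$, sum the absolute weights of the paths from pixel $0$. The resulting vector has norm at most $p_k(a)$, by submultiplicativity of the Frobenius norm. In a difference of two increments, each path weight is multiplied by a number in $[-1,1]$. The same holds for pixel $d$, so

$$|I_k(a)|\le\min\{p_k(a),p_k(a-d)\}. \tag{9}$$

Put $A_\pm=\prod_k\hat m_k(\pm\theta)$. By (2) and AM–GM, $\sqrt{A_+A_-}\le Z^Ke^{-E/2}$.

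The functions $p_K(a)e^{\pm\theta a}/A_\pm$ are distributions of sums of independent steps. Let $M$ be the largest of their atoms, and define

$$P'=M\sqrt{A_+A_-}\,e^{-\theta d/2},\qquad s=\frac d2+\frac{\log(A_+/A_-)}{2\theta}.$$

Then

$$p_K(a)\le P'e^{-\theta(a-s)},\qquad p_K(a-d)\le P'e^{\theta(a-s)}. \tag{10}$$

Writing $\{s\}$ for the fractional part of $s$, we obtain

$$|I|\le P'\sum_ae^{-\theta|a-s|}=P'\,\frac{\cosh(\theta(\{s\}-\frac12))}{\sinh(\theta/2)}\le M\Gamma e^{-E/2}\coth(\theta/2). \tag{11}$$

If $E>\sqrt K$, the bound $M\le1$ makes this $o(T)$.

Otherwise, discard the $O(\sqrt K)$ steps for which $\|m_k-w\|\ge\frac12\min w$. Removing independent steps cannot decrease the largest atom. Each remaining step has variance $\sigma^2+O(\|m_k-w\|)$, so by Cauchy–Schwarz their total variance is $\sigma^2K+O(K^{3/4})$. Now (5) gives $M\le(1+o(1))(2\pi\sigma^2K)^{-1/2}$. ∎

**Proof of Theorem 2(a,b).** By (4) and Proposition C.1, both parts follow once we exhibit a network with margin $(1-o(1))T/2$.

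Let $p=w^{*K}$, $h=d/2$ and $\beta=\min_{|a|\le h}p(a)$. Tilting by $\theta$ and using (5),

$$p(h+m)\le(1+o(1))Pe^{-\theta m}\qquad(m\ge0), \tag{12}$$

with asymptotic equality for $m=o(\sqrt K)$.

We claim that $\beta\sim P$. Let $0\le a\le h$ and $\delta=(h-a)/K$. The logarithm of the numerator of (6) has derivative $-\eta_a$ with respect to $a$. Moreover $\eta_a\ge a/(r^2K)$, because $(\log\hat w)''\le r^2$. The logarithm of the denominator is Lipschitz in $a/K$. Hence

$$\frac{p(a)}{p(h)}\ge(1-o(1))e^{cK\delta^2-C\delta}\ge1-o(1),$$

which proves the claim.

Take one channel, the filter $w$ at every layer, and zero hidden biases except $b_K=-\beta$. For $y,z\ge0$,

$$\phi(y+z-\beta)-\phi(y-\beta)-\phi(z-\beta)=\phi\big(\min(y,\beta)+\min(z,\beta)-\beta\big).$$

Let $\tilde p=\min(p,\beta)$. On a pair at distance $\ell$, the output is therefore a constant plus

$$J(\ell)=\sum_a\phi\big(\tilde p(a)+\tilde p(a-\ell)-\beta\big).$$

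Since $\tilde p=\beta$ on $[-h,h]$, for $1\le\ell\le d$ we have

$$J(\ell)\ge(d-\ell+1)\beta+2\sum_{m=1}^{\ell}\tilde p(h+m).$$

If $\ell\ge h$, this is at least $(1-o(1))T$, by the asymptotic equality in (12). If $\ell<h$, it is at least $h\beta$, which exceeds $T$ for large $K$.

For $\ell>d+g$, (12) gives

$$J(\ell)\le\sum_a\min\{p(a),p(a-\ell)\}\le2\sum_{a\ge\ell/2}p(a)\le Ce^{-\theta g/2}T=o(T).$$

A suitable output bias yields the required margin. ∎

**Proof of Corollary 3.** Homogeneous filters have $m_k=w_0$, so $E=K\|w_0-w\|^2\ge cK\theta^4$. If $\tau=\infty$, Proposition C.1 gives the result.

Let $\tau<\infty$, so that $v\to0$. Let $\theta_0$ minimize $\hat w_0(\rho)^Ke^{-\rho d/2}$, and let $\Gamma_0$ be the minimum. Both $\theta_0$ and $\theta$ are asymptotic to $v/\mathbb EU^2$, and both tilted variances tend to $\mathbb EU^2$.

Apply (9)–(10) with tilt $\theta_0$, for which $A_\pm=\hat w_0(\theta_0)^K$. Apply also the preceding construction, which used only that the filter is symmetric, bounded below, and has tilted mean $v$. The two bounds match and give $\gamma^{\rm hom}/\gamma^*\sim\Gamma_0/\Gamma$.

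We have $\hat w_0(\rho)=Z(\rho)\langle w_0,w_\rho\rangle$, and $\theta$ minimizes $Z(\rho)^Ke^{-\rho d/2}$. Evaluating at the two minimizers,

$$\langle w_0,w_{\theta_0}\rangle^K\le\Gamma_0/\Gamma\le\langle w_0,w_\theta\rangle^K.$$

Finally, $\langle w_0,w_\rho\rangle=1-\rho^4\operatorname{Var}(U^2)/8+O(\rho^6)$, so both bounds tend to $e^{-\kappa\tau}$. ∎

### C.2 Rank and signs

**Proof of Theorem 2(c).** Now $\theta$ is bounded away from zero, and constants may depend on this bound. In particular, $T$ is of order $P$.

In Steps 1–4 we prove that $\mathcal E\to0$ for any normalized networks with $H_K=1$ and $|I|\sim T$. Step 5 removes the restriction on $H_K$.

*Step 1: the paths to one site are coherent.* Proposition C.1 gives $E\to0$. All inequalities in (11) are asymptotic equalities, so $P'\sim P$ and $s=a_0+o(1)$ for an integer $a_0$. Likewise,

$$A_+e^{-\theta a_0}\sim A_-e^{\theta(a_0-d)}\sim\Gamma.$$

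The termwise bounds are also saturated. For each fixed $m$,

$$I_K(a_0+m)=\pm Pe^{-\theta|m|}+o(P), \tag{13}$$

with a sign independent of $m$.

Write $\bar p(a)=Pe^{-\theta(a-a_0)}$. Repeating the derivation of (10) without the last layer gives

$$p_{K-1}(a)\le(1+o(1))\frac{\bar p(a)}Z,\qquad|I_{K-1}(a)|\le(1+o(1))\frac PZe^{-\theta|a-a_0|}. \tag{14}$$

Let $\alpha$ and $\alpha'$ be the increments of the last preactivation at $a_0$ when pixel $0$ is added to $\delta_d$ and to the empty image, respectively. By (14),

$$|\alpha-\alpha'|\le(1+o(1))\frac PZ\sum_tw(t)e^{-\theta|t|}\le(1-c)P,$$

because $Z=\sum_tw(t)\cosh(\theta t)$. On the other hand, $I_K(a_0)=S\alpha-S'\alpha'$ with $S,S'\in[0,1]$. Thus

$$|I_K(a_0)|\le\max\{|\alpha|,|\alpha'|,|\alpha-\alpha'|\}.$$

By (13), one of $|\alpha|,|\alpha'|$ is at least $(1-o(1))P$. The paths from $0$ to $a_0$ have total absolute weight at most $(1+o(1))P$. So they all have the same sign, apart from paths of total absolute weight $o(P)$. The same argument applies to pixel $d$.

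Let $\mathcal L=W_K*\dots*W_1$, so that $\mathcal L(a)$ is the signed sum of the path weights with displacement $a$. We have shown that

$$|\mathcal L(a_0)|\sim|\mathcal L(a_0-d)|\sim P. \tag{15}$$

*Step 2: the layers have rank one and a common sign pattern.* For $\chi=\pm1$, let

$$\varepsilon_{k,\chi}^2=\min_R\sum_t\|W_k(t)-\chi^tm_k(t)R\|^2,\qquad E_\chi=\sum_k\varepsilon_{k,\chi}^2.$$

We show that $E_+\to0$ or $E_-\to0$, after passing to a subsequence. Define

$$V_k(t)=\frac{W_k(t)}{m_k(t)},\qquad q_k(t)=\frac{m_k(t)e^{\theta t}}{\hat m_k(\theta)},\qquad X_k(\omega)=\sum_tq_k(t)e^{\mathrm i\omega t}V_k(t).$$

Let $\varphi_k$ be the characteristic function of $q_k$. Since $E\to0$, both $m_k$ and $q_k$ are uniformly bounded below. We drop the index $k$ for a moment.

Let $\mu=\max_t\|V(t)-V(0)\|$, and let $\delta$ be the distance from $V(0)$ to the matrices of rank at most one. Then $\varepsilon_+\le\mu+2\delta$. For $|\omega|\le1/(2r)$, we have $|\varphi(\omega)|\ge\frac12$ and

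$$\|X(\omega)\|^2=|\varphi(\omega)|^2-\frac12\sum_{t,t'}q(t)q(t')\cos(\omega(t-t'))\|V(t)-V(t')\|^2\le|\varphi(\omega)|^2-c\mu^2.$$

Also $\|X-\varphi V(0)\|\le\mu$. The difference $\|X\|^2-\|X\|_{\rm op}^2$ is the squared distance from $X$ to rank at most one, so it is at least $(\delta/2-\mu)_+^2$. Combining the two estimates,

$$\|X(\omega)\|_{\rm op}\le|\varphi(\omega)|e^{-c\varepsilon_+^2},\qquad\|X(\pi+\omega)\|_{\rm op}\le|\varphi(\omega)|e^{-c\varepsilon_-^2}\qquad\Big(|\omega|\le\frac1{2r}\Big). \tag{16}$$

The second bound is the first applied to $(-1)^tV(t)$.

Outside these two arcs, $|\cos\omega|\le1-c$. Because the matrices $V(t)$ are real,

$$\|q(0)V(0)+q(1)e^{\mathrm i\omega}V(1)\|^2\le q(0)^2+q(1)^2+2q(0)q(1)|\cos\omega|.$$

Hence $\|X(\omega)\|_{\rm op}\le1-c$ there.

Fourier inversion gives

$$\mathcal L(a)=A_+e^{-\theta a}\int_{-\pi}^\pi X_K(\omega)\cdots X_1(\omega)\,e^{-\mathrm i\omega a}\frac{d\omega}{2\pi}. \tag{17}$$

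Taking $a=a_0$ and using (5), (15) and (16), we find

$$1-o(1)\le e^{-cE_+}+e^{-cE_-}.$$

Since $\|V(1)-V(0)\|+\|V(1)+V(0)\|\ge2$, we also have $E_++E_-\ge cK$. So for one value of $\chi$, $E_\chi\to0$ and $E_{-\chi}\ge cK$.

*Step 3: consecutive layers are aligned.* Uniformly in $k$ and $t$, we now have $\chi^tV_k(t)=y_kx_k^\top+o(1)$ for unit vectors $x_k,y_k$.

By (15), some product $V_K(t_K)\cdots V_1(t_1)$ has modulus $1-o(1)$. Its factors are contractions, so $|x_{k+1}\cdot y_k|\to1$ uniformly. Flipping the signs of the pairs $(x_k,y_k)$ in turn, we may assume that $x_1=1$ and $x_{k+1}=y_k+o(1)$.

Consider the cones $\mathcal C_k=\{z:z\cdot y_k>|z|/2\}$, with $y_0=1$. For large $K$, every matrix $\chi^tV_k(t)$ maps $\mathcal C_{k-1}$ into $\mathcal C_k$. Therefore

$$\operatorname{sign}\mathcal L(a)=y_K\chi^a\qquad(|a|\le rK). \tag{18}$$

*Step 4: the signs do not alternate.* Suppose that $\chi=-1$. In the expression (17) for $\mathcal L(a_0)+e^\theta\mathcal L(a_0+1)$, the integrand contains the factor $1+e^{-\mathrm i\omega}$, which vanishes at $\pi$. By (16), the arc around $\pi$ contributes $O(\Gamma/K)$. The rest contributes $O(\Gamma e^{-cK})$. Repeating the argument with tilt $-\theta$, we obtain

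$$\mathcal L(a_0+1)=-e^{-\theta}\mathcal L(a_0)+o(P),\qquad\mathcal L(a_0+1-d)=-e^{\theta}\mathcal L(a_0-d)+o(P).$$

These values saturate (10), so the paths to $a_0+1$ are coherent too. Since $d$ is even, (18) lets us label the two sites $\{a_0,a_0+1\}=\{a_+,a_-\}$ as follows. Apart from total absolute weight $o(P)$, the paths from *either* pixel to $a_+$ are positive, and those to $a_-$ are negative.

For $x\in\{0,\delta_d\}$, let $\Delta_k^x=f_k(x+\delta_0)-f_k(x)$. Up to $o(P)$,

$$\Delta_K^x(a_+)\in[0,\bar p(a_+)],\qquad\Delta_K^x(a_-)\in[-\bar p(a_-),0].$$

Recall that $I_K=\Delta_K^{\delta_d}-\Delta_K^0$. Take $x=0$ if the sign in (13) is positive, and $x=\delta_d$ otherwise. In both cases (13) forces

$$\Delta_K^x(a_+)=o(P),\qquad\Delta_K^x(a_-)=-\bar p(a_-)+o(P). \tag{19}$$

We show that the second equation contradicts the first.

An activation cannot decrease by more than its value. So on input $x$, the last preactivation at $a_-$ is at least $cP$. On the empty image, the preactivations at $a_+$ and $a_-$ are equal. Adding pixel $d$ raises the former and lowers the latter, up to $o(P)$. Hence, on input $x$, the preactivation at $a_+$ is also positive.

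The preactivation increment at $a_-$ is $\sum_tW_K(t)\Delta_{K-1}^x(a_--t)$. By (19), it is at most $-\bar p(a_-)+o(P)$. By (14), its terms have modulus at most $w(t)\bar p(a_--t)/Z+o(P)$, and these bounds sum to $\bar p(a_-)+o(P)$. So every term is extremal. In particular,

$$W_K(0)\Delta_{K-1}^x(a_-)\le-cP.$$

Since $W_K(\pm1)=-\frac{w(1)}{w(0)}W_K(0)+o(1)$, the same vector $\Delta_{K-1}^x(a_-)$ contributes at least $cP$ to the preactivation increment at $a_+$. The other contributions are at least $-o(P)$, because the paths to $a_+$ are positive up to that weight. The preactivation at $a_+$ thus starts positive and increases by at least $cP$. This contradicts (19).

Therefore $\chi=+1$, and $\mathcal E\le2E_++2E\to0$.

*Step 5: arbitrary last width.* Let $\gamma\sim\gamma^*$, so that $I\sim T$. Let $\nu_j$ be the norm of the weights entering channel $j$ of the last layer, so that $\sum_j\nu_j^2=1$. For $\nu_j>0$, keep only this channel and normalize it. Call the interaction of the resulting network $I^{(j)}$.

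Then $I=\sum_ju_j\nu_jI^{(j)}$, and Cauchy–Schwarz gives

$$(1-o(1))T^2\le\sum_j\nu_j^2\,(I^{(j)})^2.$$

By Proposition C.1, each $|I^{(j)}|$ is at most $(1+o(1))T$. So $|I^{(j)}|\sim T$ uniformly, outside a set of channels with $\sum\nu_j^2=o(1)$.

Steps 1–4 apply to any sequence of the remaining channels. They show that the first $K-1$ terms of $\mathcal E$ sum to $o(1)$. They also show that each such channel has normalized weights $\pm w(t)y_{K-1}^\top+o(1)$, where $y_{K-1}$ depends, up to sign, only on $W_{K-1}$. Hence $W_K$ is within $o(1)$ of $wR$, where $R$ is the rank-one matrix with rows $\pm\nu_jy_{K-1}^\top$. This proves that $\mathcal E\to0$. ∎
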